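# SHARE: Probe-Optimal Graph Feature Propagation with a Shared Walk Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Graph Neural Networks (GNNs) such as SCARA precompute an embedding by diffusing node features under a degree normalization with convolution coefficient $r$. We ask how much of the graph must be read to obtain this embedding with absolute error $\lambda$, and how much of that reading different features can share. We answer both questions on undirected graphs, for every feature matrix and every $r\in[0,1)$. The optimal number of graph probes equals the value of an explicit covering program, up to constant factors in cost and error, and one algorithm, SHARE, attains it. For a feature normalized as in SCARA, the worst-case cost at constant failure probability is $\Theta(1/\lambda)$ when $r\le 1/2$ and $\Theta(\lambda^{-2/(3-2r)})$ when $r\ge 1/2$. The symmetric GCN normalization is therefore a computational threshold. At this threshold, with failure probability $1/n$, the propagation time for $F$ features falls from $O(F\sqrt{m\log n}/\lambda)$ to $O(F\sqrt{\log n}/\lambda)$. The possible saving from reuse is governed by the magnitudes of the features and not by their linear dependence.

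## 1 Introduction

Graphs used in learning tasks now reach billions of edges, and moving features along these edges is a main expense of a GNN. Pre-propagation models pay this expense once. They compute an embedding matrix $P$ from the graph and the feature matrix $X$, and then train an ordinary network on $P$.

SCARA [1] builds $P$ one column at a time. Its Feature-Push algorithm rescales a feature by $d(v)^{1-r}$, normalizes it, estimates its Personalized PageRank (PPR), and multiplies the result at each node $t$ by $d(t)^{r-1}$. Its Feature-Reuse algorithm saves work by expressing part of each feature as a combination of a few base features.

**Existing Bounds Do Not See the Embedding.** The guarantee in [1] concerns the PPR value before the final multiplication, as do later absolute-error results [5, 10]. The network receives only the value after it. The known bounds thus pay for precision at high-degree nodes that the last step scales away, and they do not depend on $r$. Reuse is likewise understood only through upper bounds for particular schemes [1, 9]. This leads to our question: *given $X$ and $r$, how many graph probes does the embedding itself require?*

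**Our Contributions.** We assign a walk budget to each node and state a covering condition under which one budget serves all features. The smallest such budget determines the probe complexity. In detail:

- We give Budget-Push, which turns any covering budget into an accurate embedding, and Budget-Reuse, which finds a near-minimal budget in one sweep over the features. Signed features are allowed.
- We prove a matching lower bound for every feature matrix, with no logarithmic loss (Theorem 1). It holds even against algorithms tailored to that matrix.
- We derive tight worst-case rates in both the error and the failure probability (Table 1), and we determine when features can share probes.

**Table 1.** Time per embedding column for absolute error $\lambda$, after reading a feature with $\|D^{1-r}x\|_1=1$. The failure probability is $\phi$, and $L=\ln(3/\phi)\le\lambda^{-1/(1-r)}$. The first four rows are what the cited PPR guarantees imply.

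| Method | Time | Matching lower bound |
|---|---|---|
| Monte Carlo [3] | $O(L/\lambda^2)$ | |
| Forward Push [2] | $O(d_{\max}^{\,r}/\lambda)$ | |
| SCARA [1] | $O(\sqrt{mL}/\lambda)$ | |
| Wei, Wen and Yang [5] | $\tilde O(\sqrt{d_{\max}}/\lambda)$ | |
| **SHARE**, $0\le r\le 1/2$ | $O(L^r/\lambda)$ | Corollary 1 |
| **SHARE**, $1/2\le r<1$ | $O\big((L/\lambda^2)^{1/(3-2r)}\big)$ | Corollary 1 |

**Paper Organization.** Section 2 defines the problem and reviews earlier work. Section 3 presents the two algorithms and proves their optimality. Section 4 evaluates the bound on specific classes of features, and Section 5 concludes.

## 2 Preliminaries and Related Works

**Notations.** Let $G=(V,E)$ be undirected and unweighted, with $n$ nodes and $m$ edges. As in [1], the adjacency matrix $A$ has a self-loop at every node. Its row sums $d(v)$ form the vector $d$ and the diagonal matrix $D$. For a vector $g$ and a node set $S$, write $g(S)=\sum_{v\in S}g(v)$.

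Fix $\alpha\in(0,1)$ and $r\in[0,1)$, and put $\gamma=1-\alpha$. Unspecified constants depend only on $\alpha$ and $r$. Let $\Pi=\sum_{l\ge0}\alpha\gamma^l(AD^{-1})^l$. The entry $\pi(v,t)=\Pi_{tv}$ is the probability that a walk from $v$, stopping with probability $\alpha$ before each step, ends at $t$. We use $\Pi d=d$ and the reversibility identity [6]

$$d(v)\pi(v,t)=d(t)\pi(t,v).$$

The columns $x_1,\dots,x_F$ of $X$ are real vectors that vanish outside a set $U\subseteq V$. We assume $d(v)\ge2$ on $U$, since an isolated node simply keeps its features. Put $u_f=D^{1-r}x_f$. The embedding of [1] is

$$P=\sum_{l\ge0}\alpha\gamma^l\,(D^{r-1}AD^{-r})^lX,\qquad P(t,f)=d(t)^{r-1}(\Pi u_f)(t).$$

**Definition 1 (Approximate Embedding).** The input consists of $U$, $X$, the degrees on $U$, an error $\lambda>0$, and a failure probability $\phi\in(0,1/3]$. A *probe* asks for a degree, for the $i$-th neighbor of a node, or whether two nodes are adjacent. The output is a sparse matrix $\hat P$ such that, for each $t\in V$ and each $f$,

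$$\Pr\big[\,|\hat P(t,f)-P(t,f)|\le\lambda\,\big]\ge1-\phi.$$

An algorithm must be correct on every graph consistent with the input. We write $Q_\lambda(X)$ for the infimum, over such algorithms, of the worst-case expected number of probes.

Throughout, $L=\ln(3/\phi)>2$ and $b=\min\{r,1/2\}$. A guarantee for all entries at once follows by dividing $\phi$ by $nF$.

**Propagation Algorithms.** GBP [7] allows error proportional to $d(t)^r$, and AGP [8] gives relative error above a threshold. Feature-Push follows FORA [4] in combining forward push [2] with random walks.

Three works are closest to our algorithm. Lofgren, Banerjee and Goel [6] combine forward push with reverse walks from one target. Wei, Wen and Yang [5] use pilot walks to divide backward work among targets, for absolute and for degree-normalized PPR error. These are the endpoints $r=1$ and $r=0$. Vial and Subramanian [9] share walks among sources, at a cost proportional to the mass of the pointwise maximum of their starting distributions. We use all three ideas, and our upper bound for one normalized column is a modest step beyond them. The main novelty is the tight characterization for every $X$.

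**Lower Bounds.** Jiang et al. [10] prove $\Omega(\min\{m,\lambda^{-2}\})$ for single-source PPR with absolute error on directed graphs. Tight bounds for relative error on undirected graphs appear in [11, 12]. Like [12], we hide choices in the graph so that a probe reveals at most one. Bertram et al. [13] study optimality on each individual graph for one pair of nodes. Our optimality holds for each feature matrix, in the worst case over graphs. The phase diagram in [14] varies the norm of the error on directed graphs, whereas ours varies the normalization.

**Other Methods.** The link between degree normalization and $\ell_p$ norms is used in [15] to estimate one linear functional of a solution. Our estimator pools two kinds of samples by the balance heuristic [16] and truncates them as in heavy-tailed mean estimation [17, 18]. The alternative between a small dominating measure and many disjoint witnesses is modeled on factorization theorems of Nikishin–Pisier type [19].

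We use two standard inequalities.

- *McDiarmid* [20]. Suppose changing one of $H$ independent variables changes a function by at most $\delta$. Then each one-sided deviation of at least $\rho$ from the mean has probability at most $\exp(-2\rho^2/(H\delta^2))$.
- *Bretagnolle–Huber* [21]. The two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_1$ sum to at least $\frac12\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_1))$.

## 3 SHARE Framework

### 3.1 Overview

A walk from $v$ to $t$ enters the embedding with the factor $(d(v)/d(t))^{1-r}$. Reversibility gives $\sum_v\pi(v,t)\,d(v)/d(t)=1$, which controls the moment of order $1/(1-r)$ of this factor. That order is at least two exactly when $r\ge1/2$. This is the source of the exponent $b$ in the next definition.

**Definition 2 (Covering Budget).** A vector $z\ge0$ on $U$ is a *$\lambda$-cover* of $X$ if, for every $f$ and every $S\subseteq U$,

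$$|u_f|(S)\ \le\ \lambda\,\big(d(S)+z(S)\big)^{1-r}\Big(1+\frac{z(S)}{L}\Big)^{b}.\tag{1}$$

Let $B_\lambda(X)$ be the minimum of $z(U)$ over all $\lambda$-covers.

Since $1-r+b\le1$, the right side of (1) is concave and nondecreasing in $(d(S),z(S))$. Thus $B_\lambda(X)$ is the value of a convex program that involves only the input. We will show that it determines $Q_\lambda(X)$.

### 3.2 Budget-Push

Algorithm 1 lets the budget decide where to push and where to walk. All features follow the same pushes and use the same walks. Write $\operatorname{clip}(\xi)=\max\{-1,\min\{1,\xi\}\}$.

> **Algorithm 1: Budget-Push**
>
> **Input:** $X$, $\lambda$, $\phi$, and a $\lambda$-cover $z$.
>
> 1. Set the residues $\tilde z\leftarrow z$ and $\tilde u_f\leftarrow u_f$, and the reserves $p_f\leftarrow0$.
> 2. While some node $w$ has $\tilde z(w)>d(w)$, push $w$ in all $F+1$ residue vectors. That is, remove the value at $w$ and add $\gamma/d(w)$ times that value to each neighbor. For $\tilde u_f$, also add $\alpha$ times the removed value to $p_f(w)$.
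> 3. From each $w$, run $\mathrm{Poisson}(\tilde z(w))$ pilot walks. Let $q(t)$ count those ending at $t$.
> 4. From each $w$, run $\mathrm{Poisson}(\tilde z(w))$ new *forward* walks. From each $t$, run $\mathrm{Poisson}(q(t))$ *reverse* walks. Let $Z(w,t)$ count the forward walks from $w$ to $t$ plus the reverse walks from $t$ to $w$.
> 5. Return
> $$\hat P(t,f)=d(t)^{r-1}p_f(t)+\frac{\lambda}{L}\sum_{w:\,Z(w,t)>0}Z(w,t)\operatorname{clip}\!\left(\frac{L\,d(t)^r\,\tilde u_f(w)}{\lambda\,\big(d(t)\tilde z(w)+d(w)q(t)\big)}\right).$$

**Forward Push on the Budget.** A push at $w$ uses $O(d(w))$ probes and lowers $\|\tilde z\|_1$ by more than $\alpha d(w)$. Step 2 therefore ends after $O(z(U))$ probes. Steps 3 and 4 run at most $3z(U)$ walks in expectation, each of expected length below $1/\alpha$. The expected number of probes is thus $O(z(U))$. With hashing and unit-cost real arithmetic, the expected time is $O(|U|+\operatorname{nnz}(X)+Fz(U))$.

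Fix an entry $(t,f)$. Using the final residues, define

$$\langle g\rangle=\sum_w\pi(t,w)g(w),\qquad Y(w)=\frac{d(t)^r\,\tilde u_f(w)}{\lambda\, d(w)},\qquad a(w)=\frac{d(t)\,\tilde z(w)}{d(w)}.$$

The first lemma says that the covering condition survives the pushes, as seen from any target.

**Lemma 1.** We have $P(t,f)=d(t)^{r-1}p_f(t)+\lambda\langle Y\rangle$. Moreover, every $\tau:V\to[0,1]$ satisfies

$$\langle\tau|Y|\rangle\le\frac2\alpha\,\langle\tau\rangle^{1-r}\Big(1+\frac{\langle\tau a\rangle}{L}\Big)^b.\tag{2}$$

*Proof.* The sequence of pushes acts linearly. Hence there are nonnegative matrices $R$ and $T$ with $\tilde z=Rz$, $\tilde u_f=Ru_f$ and $p_f=Tu_f$. The identity $\Pi=\alpha I+\gamma\Pi AD^{-1}$ shows that each push preserves $\Pi=T+\Pi R$. The first claim follows from this and reversibility.

Entrywise, $\alpha R\le\Pi R\le\Pi$, so $Rd\le d/\alpha$. Put

$$\theta(v)=\sum_w\tau(w)\pi(w,t)R_{wv},$$

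which lies in $[0,\pi(v,t)]\subseteq[0,1]$. For any vector $g$, reversibility gives $\theta^\top g=d(t)\langle\tau\cdot(Rg)/d\rangle$. Since $\tilde z\le d$ after Step 2, we get

$$\theta^\top z=\langle\tau a\rangle\le d(t)\langle\tau\rangle,\qquad \theta^\top d\le \frac{d(t)\langle\tau\rangle}{\alpha},\qquad \theta^\top|u_f|\ge\lambda d(t)^{1-r}\langle\tau|Y|\rangle.$$

Apply (1) to a random set that contains each $v\in U$ with probability $\theta(v)$. Jensen's inequality yields

$$\theta^\top|u_f|\le\lambda(\theta^\top d+\theta^\top z)^{1-r}(1+\theta^\top z/L)^b.$$

Substituting the three estimates proves (2). ∎

**Clipped Random Walks.** Clipping introduces a bias. The next lemma bounds the bias and the fluctuation together.

**Lemma 2.** Each entry returned by Algorithm 1 has error at most $C_0\lambda$ with probability at least $1-\phi$. Here $C_0$ is an absolute constant times $\alpha^{-2}(1-r)^{-2}$.

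*Proof.* The count $q=q(t)$ is Poisson with mean $\langle a\rangle$, so $\mathbb E e^{-q}\le e^{-\langle a\rangle/2}$. By Markov's inequality,

$$\langle a\rangle\le2q+2L\tag{3}$$

fails with probability at most $e^{-L}$. Condition on pilot walks for which (3) holds.

Put $J(w)=(a(w)+q)/L$. The counts $Z(w,t)$, $w\in V$, are independent Poisson variables with means $L\pi(t,w)J(w)$. The sum in Step 5 is

$$\Sigma=\sum_wZ(w,t)\operatorname{clip}\big(Y(w)/J(w)\big).$$

Let $\mathcal E=\langle\min\{|Y|,Y^2/J\}\rangle$, where the minimum is read as $|Y|$ if $J=0$. Checking the cases $\xi<-1$, $|\xi|\le1$ and $\xi>1$ shows that

$$e^{\operatorname{clip}(\xi)}-1\le\xi+\min\{|\xi|,\xi^2\}.$$

The Poisson generating function then gives $\mathbb E e^{\pm\Sigma}\le\exp\big(L(\pm\langle Y\rangle+\mathcal E)\big)$. Nodes with $J=0$ are covered because $\pm Y+|Y|\ge0$. By Markov's inequality and Lemma 1, the error is at most $\lambda(\mathcal E+1)$ except with probability $2e^{-L}$. The total failure probability is $3e^{-L}=\phi$.

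It remains to bound $\mathcal E$. By (2), the set $\{J<1\}$ contributes at most $4/\alpha$. For the other nodes, put $\Lambda=1+q/L$. Then $1+J\ge\Lambda$ everywhere, and (3) gives $\langle1+J\rangle\le3\Lambda$. Partition $\{J\ge1\}$ into

$$W_i=\{w:\ J(w)\ge1,\ \ s_i\le1+J(w)<2s_i\},\qquad s_i=2^i\Lambda,\quad i\ge0.$$

The mass $\beta_i$ of $W_i$ under $\pi(t,\cdot)$ is at most $3\cdot2^{-i}$. On $W_i$ we have $J\ge s_i/2$ and $a/L\le2s_i$.

Let $Y_i^*$ be the nonincreasing rearrangement on $(0,\beta_i)$ of $|Y|$ restricted to $W_i$, with respect to $\pi(t,\cdot)$. In (2), let $\tau$ select mass $\omega\le\beta_i$ from $W_i$ where $|Y|$ is largest. This gives

$$\int_0^\omega Y_i^*\le\frac2\alpha\,\omega^{1-r}(1+2s_i\omega)^b.$$

The range $\omega\le1/s_i$ therefore contributes at most $(4/\alpha)2^{-i(1-r)}$ to $\mathcal E$. For $\omega>1/s_i$, monotonicity and $b\le1/2$ give

$$Y_i^*(\omega)\le\frac1\omega\int_0^\omega Y_i^*\le\frac4\alpha\sqrt{s_i}\;\omega^{b-r}.$$

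Put $\kappa=1+2b-2r$, which lies in $[1-r,1]$. This second range contributes at most

$$\frac2{s_i}\int_0^{\beta_i}\frac{16s_i}{\alpha^2}\,\omega^{\kappa-1}\,d\omega\le\frac{96}{\alpha^2\kappa}\,2^{-i\kappa}.$$

Summing the two geometric series over $i$ completes the proof. ∎

### 3.3 Budget-Reuse

We now construct a cover. For a feature $f$ and powers of two $1\le k\le K$, define the *demand* $h$ of the triple $(f,k,K)$ by

$$y=\lambda K^{-r}\sqrt{1+k/L},\qquad h(v)=\begin{cases}\dfrac{k\,|u_f(v)|}{Ky}&\text{if }|u_f(v)|\ge y\,d(v),\\[2mm]0&\text{otherwise.}\end{cases}\tag{4}$$

Section 3.4 explains this formula. A graph can use feature mass $Ky$ to create a target of degree about $K$ whose value costs about $k$ probes to learn. The demand charges this cost to the nodes that supply the mass.

**Base Selection.** A triple is selected as a base only if the current budget leaves enough of its demand unmet. Otherwise it reuses the budget already allocated.

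> **Algorithm 2: Budget-Reuse**
>
> **Input:** $X$, the degrees on $U$, $\lambda$, $\phi$.
>
> 1. Set $z\leftarrow0$.
> 2. For each triple $(f,k,K)$ with $\lambda K^{1-r}\le\|u_f\|_1$, compute its demand $h$. If $\sum_v\max\{h(v)-z(v),0\}\ge2k$, select the triple and set $z\leftarrow\max\{z,h\}$ entrywise.
> 3. Return $z$.

The algorithm makes no probes and takes time $O\big(\operatorname{nnz}(X)\log^2(2+\max_f\|u_f\|_1/\lambda)\big)$.

**Lemma 3.** The output $z$ is a $16\lambda$-cover. The values $k$ of the selected triples sum to at most $z(U)/2$.

*Proof.* Each selection raises $z(U)$ by at least $2k$, which proves the second claim.

At termination, every triple satisfies $h(S)\le z(S)+2k$ for all $S$. For examined triples this holds because $z$ never decreases. For the others, $h(U)\le k\|u_f\|_1/(\lambda K^{1-r})<k$. Separating the two cases of (4), we obtain

$$|u_f|(S)\le\lambda K^{1-r}\sqrt{1+k/L}\,\Big(\frac{d(S)}K+\frac{z(S)}k+2\Big).\tag{5}$$

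Fix $S\ne\emptyset$ and put $V_S=d(S)+z(S)$. Let $\nu=1$ if $r\ge1/2$, and $\nu=\max\{1,z(S)/L\}$ otherwise. Then $V_S/\nu\ge\max\{1,z(S)/\nu\}$. Round these two numbers up to powers of two to get $K$ and $k$, respectively. We have $K\le2V_S/\nu$ and $1+k/L\le2(1+z(S)/(\nu L))$, and the last factor of (5) is at most $4\nu$. Hence

$$|u_f|(S)\le8\sqrt2\,\lambda\,V_S^{1-r}\,\nu^r\sqrt{1+z(S)/(\nu L)}.$$

For $r\ge1/2$, this gives (1) with $16\lambda$. For $r<1/2$, use $z(S)\le\nu L$ and $\nu\le1+z(S)/L$. ∎

### 3.4 Complexity Analysis

We next show that no algorithm can avoid the selected demands. Let $S_1,S_2,\dots$ be disjoint subsets of $U$, called *blocks*. Each block $S_j$ comes with a triple $(f_j,k_j,K_j)$ whose demand $h_j$ is positive on $S_j$. Fix the constants

$$c_1=\frac{\alpha\gamma^3}{24},\qquad c_2=\frac4{\alpha^2},\qquad M=\Big\lceil\frac{72}{\alpha^4\gamma^2}\Big\rceil,\qquad C_1=\big\lceil768\,(c_2/c_1)^2\big\rceil.$$

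**Hard Graphs.** We describe one block, dropping its index and writing $u=u_f$. Put $y'=y/(4C_1)$, $H=C_1K$, and $e(v)=|u(v)|/y'$. Then $e(v)\ge d(v)$ on $S$, and $e(S)=4H\,h(S)/k$.

Keep the nodes of $S$ whose sign in $u$ accounts for at least half of $e(S)$. By symmetry, take this sign to be positive. All nodes added below have zero features, and every node has a self-loop.

1. Join each kept node $v$ to $d(v)-1$ new *splitters*. Join each splitter to $\lceil e(v)/d(v)\rceil$ new *ports*. This creates at least $e(v)/2$ ports for $v$, and at least $H\,h(S)/k$ in total.
2. Form $\lfloor h(S)/k\rfloor$ disjoint groups of $H$ ports, called *gadgets*. Give each gadget two new *hubs* $t_+$ and $t_-$.
3. For each port $o_i$ of a gadget, create a *blank* $\bar o_i$ with one leaf of its own. Choose a hidden sign $\sigma_i$. Join $o_i$ to $t_{\sigma_i}$ and $\bar o_i$ to $t_{-\sigma_i}$.
4. Add leaves to each hub until its degree is $MH$.

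Every remaining node $v\in U$ receives $d(v)-1$ leaves. Different blocks lie in different components, and no degree depends on the signs. Position $i$ in each hub's list is reserved for $o_i$ or $\bar o_i$, and each port and blank lists its hub in a fixed position. Consequently, the answer to any probe depends on at most one sign.

**Lemma 4.** Fix a gadget, and let $\Gamma=P(t_+,f)-P(t_-,f)$ and $\delta=y'(MH)^{r-1}$. Whatever the other signs are, changing one sign of this gadget from $-$ to $+$ raises $\Gamma$ by an amount in $[c_1\delta,c_2\delta]$.

*Proof.* Work in the components containing the kept nodes of the block. Let $\psi=D^{-1}\Pi u\ge0$, so that $P(w,f)=d(w)^r\psi(w)$. We have $(D-\gamma A)\psi=\alpha u$, that is,

$$\psi(w)=\frac{\alpha u(w)}{d(w)}+\frac{\gamma}{d(w)}\sum_{w'\sim w}\psi(w').\tag{6}$$

Let $\psi^*$ be the maximum of $\psi$ over the added nodes. Equation (6) gives

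$$\alpha u(v)/d(v)\le\psi(v)\le u(v)/d(v)+\psi^*$$

for each kept $v$. A splitter of $v$ has degree between $e(v)/d(v)$ and $4e(v)/d(v)$. Hence $\psi^*\le\gamma(\psi^*+y')$, and so $\psi^*\le y'/\alpha$. Gadget ports have degree three, so two applications of (6) give $\psi(o_i)\ge\alpha\gamma^2y'/12$.

Let $\psi^\circ$ be the maximum of $\psi$ over hubs, blanks and their leaves. The only neighbors of these nodes outside this set are ports, which make up at most a $1/M$ fraction of a hub's neighbors. Thus $\psi^\circ\le\gamma(\psi^\circ+\psi^*/M)$, and so $\psi^\circ\le y'/(\alpha^2M)$.

Put $\xi=\mathbf 1_{o_i}-\mathbf 1_{\bar o_i}$ and $\zeta=\mathbf 1_{t_+}-\mathbf 1_{t_-}$. Changing $\sigma_i$ replaces $A$ by $A'=A+\xi\zeta^\top+\zeta\xi^\top$. Let $\psi'$ be the new solution, and let $g=(D-\gamma A')^{-1}\zeta$. From $(D-\gamma A')(\psi'-\psi)=\gamma(A'-A)\psi$ we get

$$\zeta^\top(\psi'-\psi)=\gamma\big[(g^\top\zeta)(\xi^\top\psi)+(g^\top\xi)(\zeta^\top\psi)\big].\tag{7}$$

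The Neumann series gives $\|g\|_\infty\le1/(\alpha MH)$. Since $0\prec D-\gamma A'\preceq2D$, we also have $g^\top\zeta\ge1/(MH)$. The earlier bounds give

$$|\zeta^\top\psi|\le\frac{y'}{\alpha^2M},\qquad \frac{\alpha\gamma^2y'}{12}-\frac{y'}{\alpha^2M}\le\xi^\top\psi\le\frac{y'}{\alpha}.$$

Therefore (7) is at most $c_2y'/(MH)$ and at least

$$\frac{\gamma y'}{MH}\Big(\frac{\alpha\gamma^2}{12}-\frac3{\alpha^3M}\Big)\ge\frac{c_1y'}{MH}.$$

Multiplying by $(MH)^r$ proves the lemma. ∎

**Lemma 5.** There is $c>0$, depending only on $\alpha$, such that every family of blocks satisfies

$$Q_{c\lambda}(X)\ge c\sum_jk_j\big\lfloor h_j(S_j)/k_j\big\rfloor.$$

The bound already holds on graphs with $O\big(d(U)+\sum_jK_jh_j(S_j)/k_j\big)$ edges.

*Proof.* The edge count follows from the construction. Take an algorithm with error $\varepsilon\le c_1\lambda/(128MC_1)$. The entrywise median of an odd number $i$ of independent runs fails with probability at most $(4\phi(1-\phi))^{i/2}$. Since $\phi\le1/3$, an absolute constant number of runs makes this at most $(\phi/3)^6=e^{-6L}$. It suffices to bound the cost of the repeated algorithm.

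Fix one gadget and all signs outside it. Put

$$\eta=\tfrac12(1+k/L)^{-1/2},\qquad \ell=4k\eta^2=\frac{kL}{k+L}\in[2/3,L].$$

Under $\mathbb P_0$, the signs of the gadget are independent and uniform. Under $\mathbb P_1$, they are independent and positive with probability $(1+\eta)/2$. Lemma 4 and a monotone coupling give

$$\mathbb E_1\Gamma-\mathbb E_0\Gamma\ge4\rho,\qquad\text{where }\ \rho=\frac{H\eta c_1\delta}{8}.$$

Since $\eta y=\lambda K^{-r}/2$, we have $\rho\ge c_1\lambda/(64MC_1)\ge2\varepsilon$. Also $H\eta^2\ge C_1\ell/4$. By McDiarmid's inequality, under either law a one-sided deviation of $\Gamma$ by $\rho$ has probability at most

$$\exp\Big(-\frac{H\eta^2c_1^2}{32c_2^2}\Big)\le e^{-6\ell}.$$

Compare $\hat P(t_+,f)-\hat P(t_-,f)$ with $\mathbb E_0\Gamma+2\rho$. This tests $\mathbb P_0$ against $\mathbb P_1$, and each error probability is at most $3e^{-6\ell}$. By the Bretagnolle–Huber inequality, the divergence between the two laws of the execution is at least $6\ell-\ln12\ge2\ell$.

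Reveal a sign whenever a probe depends on it. By the chain rule, each newly revealed sign of the gadget adds $-\frac12\ln(1-\eta^2)\le\eta^2$ to the divergence, and all other steps add nothing. Under $\mathbb P_0$, the expected number of probes that depend on this gadget is therefore at least $2\ell/\eta^2=8k$.

Finally, draw all signs uniformly. No probe depends on two gadgets, so these bounds add. Some choice of signs attains at least the average cost. ∎

Combining the lemmas gives our main result.

**Theorem 1.** For every $\alpha\in(0,1)$ and $r\in[0,1)$ there is a constant $C$ such that, for every feature matrix $X$, all degrees on $U$, every $\lambda>0$ and every $\phi\in(0,1/3]$,

$$\frac1C\,B_{C\lambda}(X)\ \le\ Q_\lambda(X)\ \le\ C\,B_{\lambda/C}(X).$$

Moreover, let SHARE run Algorithm 2 with parameter $\lambda$ and then Algorithm 1 with parameter $16\lambda$. It has error at most $C\lambda$ and makes at most $C\,Q_{\lambda/C}(X)$ probes in expectation.

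*Proof.* The upper bound is Lemma 2 together with the probe count of Algorithm 1.

For the lower bound, let $z$ be the output of Algorithm 2. Assign each node with $z(v)>0$ to one selected triple whose demand at $v$ equals $z(v)$. This defines disjoint blocks with $\sum_jh_j(S_j)=z(U)$. Lemmas 5 and 3 give

$$Q_{c\lambda}(X)\ge c\Big(z(U)-\sum_jk_j\Big)\ge\frac c2\,z(U)\ge\frac c2\,B_{16\lambda}(X).$$

Rescaling $\lambda$ proves the lower bound. The same chain bounds the $O(z(U))$ probes of SHARE, whose error is at most $16C_0\lambda$. ∎

## 4 Analytical Evaluation

We now solve the covering program for several classes of inputs.

### 4.1 Effect of the Convolution Coefficient

Call a feature *normalized* if $\|D^{1-r}x\|_1\le1$. This includes the scaling used by Feature-Push. Let $N$ solve $\lambda N^{1-r}(1+N/L)^b=1$, so that

$$N=\Theta\Big(\min\Big\{\lambda^{-1/(1-r)},\ \big(L^b/\lambda\big)^{1/(1-r+b)}\Big\}\Big).$$

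**Corollary 1.** Let $\lambda$ be below a suitable constant. The embedding of $F$ normalized features can be computed with error $\lambda$ in expected time $O(\operatorname{nnz}(X)+FN)$. In the worst case $\Omega(FN)$ probes are necessary, even for nonnegative features on graphs with $O(FN)$ edges.

*Proof.* Changing $\lambda$ by a constant factor changes $N$ by a constant factor, so we may ignore constants in the error.

For one column, take $z=N|u|$. If $\mu=|u|(S)\le1$, the right side of (1) is at least

$$\lambda(N\mu)^{1-r}(1+N\mu/L)^b\ge\mu^{1-r+b}\ge\mu.$$

Thus $z$ is a $\lambda$-cover. Run Algorithm 1 separately on each column and its support.

For the lower bound, place each feature on its own node $v$, with $d(v)=2$ and $u_f(v)=1$. Assume $\lambda\le1/2$, so that $N\ge1$. Let $k=K$ be the largest power of two not exceeding $N$ if $r\ge1/2$, or not exceeding $\min\{N,L\}$ if $r<1/2$. Using (4) with $\lambda/4$ in place of $\lambda$, we get

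$$\frac1y=4N\Big(\frac kN\Big)^r\frac{(1+N/L)^b}{\sqrt{1+k/L}}\in[2N,6N].$$

For $r<1/2$, the inclusion uses $k/N+k/L\in(1/2,2]$. In particular $1/y\ge d(v)$, so $h(v)=1/y$ and $k\lfloor h(v)/k\rfloor\ge N$. Apply Lemma 5 to the $F$ singleton blocks. ∎

This proves the last two rows of Table 1. At $r=1/2$ and $\phi=1/n$, the time is

$$O\big(\operatorname{nnz}(X)+F\sqrt{\log n}/\lambda\big).$$

The bound is no larger for smaller $r$, and all six dataset configurations in [1] have $r\le1/2$.

A deterministic algorithm is correct for every $\phi$. Letting $L\to\infty$ shows that it needs $\Omega(\lambda^{-1/(1-r)})$ probes per column. At the GCN normalization, randomness therefore gives at least a quadratic saving.

### 4.2 Effect of Feature Scaling

Without any normalization, the cost is governed by a single norm of the raw feature.

**Corollary 2.** Let $0<r<1$ and $p=1/r$. Let $x$ be any feature for which $\|x\|_p/\lambda$ exceeds a suitable constant. The supremum of $Q_\lambda(x)$ over all degrees on $U$ is

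$$\Theta\Big(L\,\big(\|x\|_p/\lambda\big)^{\max\{2,p\}}\Big).$$

*Proof.* Put $N'=L(\|x\|_p/\lambda)^{1/b}$ and $z(v)=N'|x(v)|^p/\|x\|_p^p$. For $\mu=z(S)/N'\le1$, Hölder's inequality gives

$$|u|(S)\le d(S)^{1-r}\|x\|_p\,\mu^r\le d(S)^{1-r}\|x\|_p\,\mu^b=\lambda\, d(S)^{1-r}\big(z(S)/L\big)^b.$$

Hence $B_\lambda(x)\le N'$ for all degrees.

Conversely, take $d(v)=2+\lceil\Omega|x(v)|^p\rceil$ and let the scale $\Omega$ tend to infinity. A minimum cover $z$ has size at most $N'$, so $|u|(U)/(d(U)+z(U))^{1-r}$ tends to $\|x\|_p$. Condition (1) with $S=U$ then gives $\liminf B_\lambda(x)\ge N'-L$. Apply Theorem 1. ∎

For example, at $r=1/2$, error $\varepsilon\|x\|_2$ costs $\Theta(L/\varepsilon^2)$ probes in the worst case, regardless of the size of the graph.

### 4.3 Effect of Reuse

Define the *envelope* of $X$ by $\bar x(v)=\max_f|x_f(v)|$.

**Corollary 3.**

(a) $B_\lambda(X)$ is unchanged by flipping the signs of entries, and $B_\lambda(X)\le B_\lambda(\bar x)$.

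(b) If the features have disjoint supports, then $B_\lambda(X)=\sum_fB_\lambda(x_f)$.

(c) Let $0<r\le1/2$ and $p=1/r$. Suppose $(\|\bar x\|_p/\lambda)^p$ exceeds a suitable constant times $F$. Then the supremum of $Q_\lambda(X)$ over all degrees on $U$ is $\Theta\big(L(\|\bar x\|_p/\lambda)^p\big)$.

*Proof.* Part (a) is immediate from (1). For (b), the right side of (1) increases with $S$. It therefore suffices to test feature $f$ on subsets of its support, and the program separates.

The upper bound in (c) follows from (a) and the cover in Corollary 2. For the lower bound, choose the degrees as in that corollary, using $\bar x$. Partition the support of $\bar x$ into sets $S_f$ on which $|x_f|=\bar x$. As $\Omega\to\infty$, condition (1) for a minimum cover gives

$$\sum_{v\in S_f}\bar x(v)^p\le(1+o(1))\,\lambda^p\big(1+z(S_f)/L\big).$$

Summing over $f$ gives $\liminf B_\lambda(X)\ge L\big((\|\bar x\|_p/\lambda)^p-F\big)$. Apply Theorem 1. ∎

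Linear dependence is thus not needed for sharing probes. The columns of a Hadamard matrix are mutually orthogonal, yet together they need the budget of one column. Nonnegative features behave similarly. If each $u_f$ is the uniform distribution on an arbitrary half of $U$, then $\|D^{1-r}\bar x\|_1\le2$. All $F$ columns then cost $O(N)$ probes in total, whatever the rank of $X$.

## 5 Conclusion

We have determined the probe complexity of the SCARA embedding for every feature matrix and every $r<1$, up to constant factors in cost and error. One covering condition gives both the algorithm and the lower bound. It removes the polynomial dependence on graph size, places a threshold at $r=1/2$, and measures how much reading features can share.

The results have four limits:

- The constants depend on $\alpha$ and $r$, and our upper-bound constant diverges as $r\to1$.
- The hard graphs contain nodes with zero features, so a promise such as $U=V$ may allow fewer probes.
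- Sharing reduces probes, but each shared probe can still require $O(F)$ arithmetic operations.
- We have not evaluated SHARE experimentally.
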